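# The Minimax Rate of Differentially Private Metric Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Metric learning is a leading application of private pairwise learning. Its output must be a positive semidefinite (PSD) matrix, since otherwise it does not define a distance. Existing guarantees for such outputs deteriorate linearly in the feature dimension $d$. In this paper, we determine the optimal excess risk of an $(\epsilon,\delta)$-differentially private PSD output, relative to the best metric of bounded Frobenius norm. For convex Lipschitz losses and $n$ records it is

$$\frac1{\sqrt n}+\min\Big\{\frac d{n\epsilon},\ \Big(\frac{\sqrt d}{n\epsilon}\Big)^{2/3},\ \frac1{(n\epsilon)^{4/9}}\Big\},$$

up to constants and a factor of at most $\log(1/\delta)$. The lower bound holds for the ordinary hinge loss with two classes. Thus a metric can be learned privately from a number of records that does not depend on the dimension. However, the rate is polynomially slower than the rate $(n\epsilon)^{-1/2}$ available to indefinite outputs. For smooth losses, we show that the optimal dimension-free rate is $(n\epsilon)^{-1/2}$. We also give dimension-free regret bounds for the online setting.

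## Introduction

Mahalanobis metric learning looks for a matrix $W\succeq0$ such that $(x-x')^TW(x-x')$ is small for similar records and large for dissimilar ones. The records are often sensitive, as in patient similarity learning. With this motivation, Huai et al. (2020) initiated the study of pairwise learning under differential privacy (DP). For metric learning, their algorithms have excess risk $\tilde O(d/(\epsilon\sqrt n))$ and regret $\tilde O(dn^{3/4}/\epsilon)$. The excess risk was later improved to $\tilde O(1/\sqrt n+d/(n\epsilon))$ (Xue et al. 2021; Yang et al. 2021). This is optimal for a general convex problem with $d^2$ parameters, but it says nothing once $d\ge n\epsilon$.

For AUC maximization, the other standard pairwise task, the dimension can be removed. Gaussian noise in a linear model hardly changes any one prediction, even when its norm is large (Jain and Thakurta 2014). Metric learning is also linear in its parameter, but the noisy matrix is indefinite. It has negative squared distances and corresponds to no embedding. Clipping its negative eigenvalues introduces a bias that grows with $d$. This leaves a basic question open: how many records are needed to learn an actual metric privately?

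Our contributions are as follows. We omit factors of $\log(1/\delta)$ here.

- Firstly, we give a mechanism that releases a PSD matrix as the Gram matrix of Gaussian vectors, and treats each scale of the spectrum differently. In the online setting it yields an algorithm (**OnMetric**) with PSD outputs and regret $\tilde O(n^{9/13}\epsilon^{-4/13})$ in every dimension.
- Secondly, and mainly, we determine the offline minimax rate for Lipschitz losses. An algorithm (**OffMetric**) attains the three-regime rate displayed in the abstract, and one family of hinge-loss instances shows that each regime is optimal. For constant $\epsilon$ and $d\ge n^{2/3}$ the rate is $n^{-4/9}$. Dropping either privacy or semidefiniteness restores $n^{-1/2}$.
- Thirdly, we determine the dimension-free rate for smooth losses. The lower bound holds for the logistic loss used by Huai et al.

| Output | Lipschitz loss | Lipschitz and smooth loss |
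|---|---|---|
| Symmetric, known upper bound | $(n\epsilon)^{-1/2}$ | $n^{-1/2}+(n\epsilon)^{-2/3}$ |
| PSD, previous upper bound | $n^{-1/2}+d/(n\epsilon)$ | $n^{-1/2}+d/(n\epsilon)$ |
| **PSD, this paper (tight for large $d$)** | $(n\epsilon)^{-4/9}$ | $(n\epsilon)^{-1/2}$ |

We compete with the same Frobenius ball as Huai et al., but our output may lie outside that ball. Theorem 3 shows that this is necessary for any dimension-free result. The scale of a metric has no effect on its nearest neighbors.

## Related Work

The bounds of (Huai et al. 2020; Xue et al. 2021; Yang et al. 2021) treat metric learning as a general convex pairwise problem. Li et al. (2020) study metric learning under a different privacy notion, which protects pairwise relations. General regret bounds for private online convex optimization grow polynomially with the dimension (Jain, Kothari, and Thakurta 2012; Kairouz et al. 2021).

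The closest results are those for unconstrained generalized linear models (Jain and Thakurta 2014; Song et al. 2021; Arora et al. 2022), which give the first row of the table. We follow the plan, used by Jain and Thakurta and by Arora et al., of randomizing a regularized minimizer. Their Gaussian perturbation does not preserve semidefiniteness.

Releasing a PSD matrix through Gaussian samples having that covariance is due to (Blocki et al. 2012; Alabi et al. 2023). Treating large eigenvalues exactly and sketching the rest is the idea behind the Hutch++ trace estimator (Meyer et al. 2021). Log-determinant regularization is familiar in non-private metric learning (Davis et al. 2007). Our lower bounds use fingerprinting (Bun, Ullman, and Vadhan 2014; Dwork et al. 2015; Bun, Steinke, and Ullman 2017), which has also been applied to PCA and covariance estimation (Dwork et al. 2014; Portella and Harvey 2024). To our knowledge, the multiscale mechanism, the hard instances and the resulting rates are new.

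## Preliminaries

Two datasets are neighbors if they differ in one record.

**Definition 1** (Differential privacy (Dwork et al. 2006)). *An algorithm $\mathcal A$ is $(\epsilon,\delta)$-DP if $\Pr[\mathcal A(D)\in E]\le e^\epsilon\Pr[\mathcal A(D')\in E]+\delta$ for all neighbors $D,D'$ and all events $E$.*

Throughout, $n\ge3$, $0<\epsilon\le1$ and $0<\delta\le1/n^2$. We write

$$m=\frac{n\epsilon}{\log(1/\delta)},\qquad \Phi(m,d)=\min\Big\{\frac dm,\ \Big(\frac{\sqrt d}m\Big)^{2/3},\ m^{-4/9}\Big\}.$$

For $m\ge1$, the minimum changes branch at $d=\sqrt m$ and at $d=m^{2/3}$.

For nondegenerate Gaussians $P=\mathcal N(\mu,\Sigma)$ and $P'=\mathcal N(\mu',\Sigma')$, let

$$\Delta^2(P,P')=\|\Sigma'^{-1/2}(\Sigma-\Sigma')\Sigma^{-1/2}\|_F^2+\|\Sigma^{-1/2}(\mu-\mu')\|_2^2 .$$

This quantity is invariant under invertible affine maps and adds over independent components. The next lemma is standard in substance. All proofs are in the supplementary material at the end.

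**Lemma 1.** *If $\Delta(P,P')\le\epsilon/(6\log(1/\delta))$, then $P(E)\le e^\epsilon P'(E)+\delta$ for every event $E$.*

Scalar functions act on symmetric matrices through their eigenvalues. If $W,W'$ have orthonormal eigenpairs $(a_i,u_i)$ and $(b_j,u_j')$, we write

$$[F(a,b)]=\sum_{i,j}\langle u_i,u_j'\rangle^2F(a_i,b_j).$$

Expanding in the two eigenbases gives

$$\|g_2(W')(f(W)-f(W'))g_1(W)\|_F^2=\big[g_1(a)^2g_2(b)^2(f(a)-f(b))^2\big].\tag{1}$$

In particular, $[(a-b)^2]=\|W-W'\|_F^2$. Finally, let $\chi(a,b)=(a-b)^2/(ab)$.

## Private Metric Learning

A record is $z=(x,y)$ with $x\in\mathbb R^d$. Let

$$M_W(x,x')=(x-x')^TW(x-x'),\qquad \mathcal C=\{W\succeq0:\|W\|_F\le1\}.$$

**Assumption 1.** *All features satisfy $\|x\|_2\le R$. The loss is $\ell(W;z,z')=\psi_{z,z'}(M_W(x,x'))$, where each $\psi_{z,z'}:\mathbb R\to\mathbb R$ is convex and $G$-Lipschitz, and $\psi_{z,z'}(0)$ is bounded. We call the loss smooth if each $\psi'_{z,z'}$ is also $H$-Lipschitz.*

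The loss is then $4GR^2$-Lipschitz in $W$ for the Frobenius norm. Our $O(\cdot)$ notation hides dependence on $R,G,H$ only. The symbol $C_0\ge1$ denotes a sufficiently large constant depending only on $R$ and $G$.

**Example 1: Hinge loss.** Here $y\in\{-1,1\}$ and $\ell=\phi(yy'(1-M_W(x,x')))$, with $\phi(t)=(1-t)_+$.

**Example 2: Logistic loss.** This is the same with $\phi(t)=\log(1+e^{-t})$. It is smooth.

The empirical and population risks are

$$L(W;D)=\frac1{n(n-1)}\sum_{i\ne j}\ell(W;z_i,z_j),\qquad L_{\mathcal P}(W)=\mathbb E_{z,z'\sim\mathcal P}\,\ell(W;z,z').$$

**Definition 2** (Private metric learning). *A private metric learner is an $(\epsilon,\delta)$-DP algorithm that always outputs a PSD matrix $\hat W$. Its error on $n$ i.i.d. records from $\mathcal P$ is*

$$\mathrm{Err}_{\mathcal P}=\mathbb E\,L_{\mathcal P}(\hat W)-\min_{W\in\mathcal C}L_{\mathcal P}(W).$$

In the online setting (Kar et al. 2013; Huai et al. 2020), the learner outputs $W_{t-1}\succeq0$ before seeing $z_t$. It then pays $\hat L_t(W_{t-1})$, where $\hat L_t(W)=\frac1{t-1}\sum_{i<t}\ell(W;z_t,z_i)$. The sequence of records is fixed in advance, and the whole sequence of outputs must be DP. The regret and, for i.i.d. records, the generalized regret are

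$$\sum_{t=2}^n\hat L_t(W_{t-1})-\min_{W\in\mathcal C}\sum_{t=2}^n\hat L_t(W),\qquad \sum_{t=2}^n\Big(L_{\mathcal P}(W_{t-1})-\min_{\mathcal C}L_{\mathcal P}\Big).$$

### Releasing a Metric

A *block* is a triple $(k,h,v)$, where $k$ is an integer and $h,v$ are nonnegative functions on $[0,1]$. We require $\operatorname{rank}h(W)\le k$ for all $W\in\mathcal C$.

**Definition 3** (Gram mechanism). *Given $W\in\mathcal C$, for each block choose $S\in\mathbb R^{k\times d}$ with $S^TS=h(W)^2$. Draw $Y=S+Z\,v(W)^{1/2}$, where $Z$ is a fresh $k\times d$ standard Gaussian matrix. Output the sum $\hat W$ of the matrices $Y^TY$ over all blocks.*

We build blocks from a partition of unity. Given $\tau>0$ and $K\ge1$, put $t_j=2^j\tau$. On $[t_j,t_{j+1}]$, for $0\le j<K$, let

$$\omega_j(a)=\cos\frac{\pi(a-t_j)}{2t_j},\qquad \omega_{j+1}(a)=\sin\frac{\pi(a-t_j)}{2t_j}.$$

Let $\omega_0=1$ on $[0,t_0]$ and $\omega_K=1$ on $[t_K,\infty)$. All other values are zero, so $\sum_j\omega_j^2=1$. For $j\ge1$, the function $\omega_j$ vanishes on $[0,t_j/2]$. Hence $\operatorname{rank}\omega_j(W)\le4/t_j^2$ for $W\in\mathcal C$.

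**Design I** has parameters $0<\beta\le\gamma\le1/4$. Take $\tau=\gamma$ and $t_K\in[\sqrt\gamma,2\sqrt\gamma)$. Let $g_j(a)=\sqrt a\,\omega_j(a)$, $\lambda_0=\beta$, and $\lambda_j=\beta t_j/t_K$ for $j\ge1$. The blocks are

$$\big(4^j,\ 0,\ 4^{-j}(g_j^2+\lambda_j)\big)\quad(0\le j<K),\qquad\text{and}\qquad\big(\lceil4/\gamma\rceil,\ g_K,\ \beta\gamma\big).$$

**Design II** has a parameter $0<\gamma\le1/4$ and is applied to positive definite matrices. Take $\tau=\sqrt\gamma$ and $t_K\in[1,2)$. For $1\le j\le K$ there is a block with

$$k_j=\lceil4/t_j^2\rceil,\qquad h_j(a)=(a-\tau/2)_+^{1/2}\,\omega_j(a),\qquad v_j(a)=\frac\gamma{16}\min\{a,\gamma/t_j\}.$$

The last block is $(k_0,0,f/k_0)$, where $k_0=\lceil1/\gamma\rceil$ and $f(a)=a-\sum_{j\ge1}(h_j(a)^2+k_jv_j(a))$.

Let $\Delta^2(W,W')$ be the value of $\Delta^2$ between the joint laws of the matrices $Y$ on inputs $W$ and $W'$, minimized over the choices of the factors $S$. The law of $\hat W$ does not depend on these choices, so Lemma 1 applies to $\hat W$ with this value.

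**Lemma 2.** *Both designs are well defined. In both, $\hat W$ is PSD of rank $O(1/\gamma)$, and $\operatorname{Var}(u^T\hat Wu)=O(\gamma^2)$ for every unit vector $u$. Moreover:*

1. *In Design I, $\mathbb E\hat W=W+\beta'I$ with $0\le\beta'\le7\beta$, and*
$$\Delta^2(W,W')=O(\beta^{-2}+\beta^{-1}\gamma^{-3/2})\,\|W-W'\|_F^2 .$$
2. *In Design II, $\mathbb E\hat W=W$, and*
$$\Delta^2(W,W')=O\big(\gamma^{-2}\|W-W'\|_F^2+\gamma^{-1}[\chi(a,b)]\big).$$

We apply the mechanism to minimizers regularized by

$$\Omega_{\alpha,\nu}(W)=\frac\alpha2\|W\|_F^2-\nu\log\det W,$$

where the second term is omitted if $\nu=0$. This regularizer controls both quantities in Lemma 2.

**Lemma 3.** *Let $F,F'$ be continuous convex functions on $\mathcal C$ whose difference is $\eta$-Lipschitz. Let $W,W'$ minimize $F+\Omega_{\alpha,\nu}$ and $F'+\Omega_{\alpha,\nu}$ over $\mathcal C$. Then*

$$\|W-W'\|_F\le\eta/\alpha,\qquad F(W)\le\min_{\mathcal C}F+\alpha+\nu d .$$

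*If $\nu>0$, then also $[\chi(a,b)]\le\eta^2/(\alpha\nu)$.*

## Online Private Metric Learning

The online algorithm follows the regularized leader and releases it at regular intervals.

**Algorithm 1: OnMetric**

1. Set $\alpha=C_0(\log n/m)^{4/13}$ and $B=\lceil\alpha^2n\rceil$. If $\alpha>1/16$, always output $0$.
2. For $t=1,\dots,n-1$, let $V_t$ minimize $\frac1n\sum_{i=2}^t\hat L_i+\Omega_{\alpha,0}$ over $\mathcal C$.
   - If $B$ divides $t-1$, draw $W_t$ by applying Design I with $\beta=\gamma=\alpha$ to $V_t$.
   - Otherwise set $W_t=W_{t-1}$.

**Theorem 1.** *Under Assumption 1, Algorithm 1 is $(\epsilon,\delta)$-DP and its outputs are PSD. On every sequence of records, its expected regret is*

$$O\Big(n^{9/13}\Big(\frac{\log n\,\log(1/\delta)}\epsilon\Big)^{4/13}\Big).$$

**Remark 1.** Compared with the bound $\tilde O(dn^{3/4}/\epsilon)$ of Huai et al., Theorem 1 removes the dimension and the smoothness assumption, and lowers the power of $n$. We do not know whether $9/13$ is optimal. For i.i.d. streams, Corollary 1 below gives the optimal exponent.

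## Offline Private Metric Learning

### Upper Bounds

In low dimension we use the following result of Bassily et al. (2019). Consider a convex $O(1)$-Lipschitz pointwise loss and a closed convex subset of the unit ball of $\mathbb R^p$. For $\epsilon\le1$ and $\delta\le1/n^2$, some $(\epsilon,\delta)$-DP algorithm outputs a point of that set with expected excess population risk $O(n^{-1/2}+\sqrt{p\log(1/\delta)}/(n\epsilon))$.

**Algorithm 2: OffMetric**

1. If $d\le\sqrt m$, run the algorithm of Bassily et al. over $\mathcal C$ on $\lfloor n/2\rfloor$ disjoint pairs of records, and stop.
2. Otherwise take the parameters from the applicable one of the first two rows below.
3. If $\alpha>1/16$, output $0$ and stop.
4. Let $V$ minimize $L(\cdot;D)+\Omega_{\alpha,\nu}$ over $\mathcal C$.
5. Output the result $\hat W$ of applying the Gram mechanism to $V$.

| Case | $\alpha$ | $\nu$ | Mechanism |
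|---|---|---|---|
| $\sqrt m<d\le m^{2/3}$ | $C_0(\sqrt d/m)^{2/3}$ | $\alpha/d$ | Design II, $\gamma=\alpha$ |
| $d>m^{2/3}$ | $C_0m^{-4/9}$ | $0$ | Design I, $\beta=\gamma=\alpha$ |
| smooth variant, any $d$ | $C_0m^{-1/2}$ | $0$ | Design I, $\beta=\alpha$, $\gamma=\sqrt\alpha$ |

The smooth variant runs steps 3–5 with the third row. Steps 4 and 5 need one convex program and one eigendecomposition, which we assume are computed exactly.

**Theorem 2.** *Under Assumption 1, Algorithm 2 is a private metric learner, and for every $\mathcal P$,*

$$\mathrm{Err}_{\mathcal P}=O\big(n^{-1/2}+\Phi(m,d)\big).$$

*For smooth losses, the smooth variant is a private metric learner with $\mathrm{Err}_{\mathcal P}=O(m^{-1/2})$.*

**Remark 2.** The exponent $4/9$ has the following informal explanation. The matrix $V$ has about $1/t^2$ eigenvalues of size $t$ at most. A sketch with $t^2/\alpha^2$ rows reproduces their contribution to accuracy $\alpha$. So this scale needs $k=\min\{1/t^2,t^2/\alpha^2\}$ rows.

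Noise of variance $\sigma^2$ in each row inflates squared distances by $k\sigma^2$. This bias cannot be subtracted without leaving the PSD cone, so we need $\sigma^2\le\alpha/k$. The square root of this part of $V$ has sensitivity $1/(\alpha n\sqrt t)$, which must be at most $\epsilon\sigma$. The worst scale is $t=\sqrt\alpha$, where these conditions read $n\epsilon\ge\alpha^{-9/4}$.

### Matching Lower Bounds

The next theorem shows that this obstruction applies to every algorithm. There is no restriction on the rank or the norm of the output.

**Theorem 3.** *There are absolute constants $c,C>0$ such that the following holds whenever $d\ge C$ and $n\epsilon\ge C$. For the hinge loss with $R=3$, every private metric learner has, for some $\mathcal P$,*

$$\mathrm{Err}_{\mathcal P}\ge c\big(n^{-1/2}+\Phi(n\epsilon,d)\big).$$

*If its output always lies in $\mathcal C$, then also $\mathrm{Err}_{\mathcal P}\ge c\min\{1,\sqrt d/(n\epsilon)\}$ for some $\mathcal P$.*

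The hard distribution has three parts. Frequent records force the learned embedding to be nearly a scaled isometry on a known subspace, and hence to have high rank. Rare records force it to map hidden directions onto that image. Isotropic records limit its total size, and so limit the noise that could conceal the rare records.

**Theorem 4.** *There are absolute constants $c,C>0$ such that the following holds whenever $n\epsilon\ge C$ and $d\ge12\lceil n\epsilon\rceil$. For the logistic loss with $R=2$, every private metric learner has $\mathrm{Err}_{\mathcal P}\ge c(n\epsilon)^{-1/2}$ for some $\mathcal P$.*

**Remark 3.** Semidefiniteness is the cause of these high-dimensional rates. As in (Jain and Thakurta 2014; Arora et al. 2022), take $\nu=0$ and add symmetric Gaussian noise of scale $\sigma=O(1/(\alpha m))$ to $V$. This is private and has error $O(\alpha+1/(\alpha n)+\sigma)$, with $\sigma^2$ in place of $\sigma$ for smooth losses. Optimizing $\alpha$ gives the first row of the table in the introduction, for the same losses and the same comparator.

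**Corollary 1.** *On i.i.d. streams, there is a private online learner with PSD outputs and expected generalized regret $O(nm^{-4/9})$. For smooth losses, $O(nm^{-1/2})$ is attainable. For large $n\epsilon$, these are the best dimension-free bounds, up to factors $\log^{4/9}(1/\delta)$ and $\log^{1/2}(1/\delta)$ respectively.*

## Conclusion

We have determined the minimax rate of private Mahalanobis metric learning with Lipschitz losses, up to a factor of $\log(1/\delta)$. The rate stops depending on the dimension at $d=(n\epsilon)^{2/3}$, where it equals $(n\epsilon)^{-4/9}$. Requiring the output to be a metric therefore has a polynomial cost in sample size, but this cost stays bounded as the dimension grows. The optimal regret on arbitrary sequences, and the smooth rate in intermediate dimensions, remain open.

## Supplementary Material

### Proof of Lemma 1

After an affine change of variables, $P=\mathcal N(0,I)$ and $P'=\mathcal N(\mu,\operatorname{diag}(v_i))$. Then $\Delta^2=\sum_i(\chi(1,v_i)+\mu_i^2)$. Since $\Delta\le1/12$, every $v_i$ is at least $1/2$. The privacy loss at $g\sim P$ is

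$$\Lambda=\log\frac{dP}{dP'}(g)=\frac12\sum_i\Big(\frac{(g_i-\mu_i)^2}{v_i}-g_i^2+\log v_i\Big).$$

Using $\log v\le v-1$, we get

$$\mathbb E\Lambda\le\frac12\sum_i\Big(\chi(1,v_i)+\frac{\mu_i^2}{v_i}\Big)\le\Delta^2,\qquad \operatorname{Var}\Lambda=\sum_i\frac{(1-v_i)^2/2+\mu_i^2}{v_i^2}\le4\Delta^2 .$$

A polynomial $X$ of degree two in Gaussian variables satisfies $\|X\|_k\le(k-1)\|X\|_2$ for $k\ge2$ (hypercontractivity; Janson 1997, Chapter 5). Take $k=\log(1/\delta)\ge2$. By Markov's inequality, $\Lambda\le\Delta^2+2ek\Delta\le6k\Delta\le\epsilon$ outside an event of $P$-probability at most $e^{-k}=\delta$. The claim follows. ∎

### Proof of Lemma 2

**General facts.** Fix a block. The vector $Yu$ has law $\mathcal N(Su,(u^Tv(W)u)I_k)$. Hence

$$\mathbb E\,Y^TY=(h^2+kv)(W),\qquad \operatorname{Var}\|Yu\|^2=4\,(u^Th(W)^2u)(u^Tv(W)u)+2k\,(u^Tv(W)u)^2.\tag{2}$$

Two admissible factors $S$ differ by an orthogonal matrix on the left, which does not change the law of $Y^TY$.

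Let $S,S'$ be factors for $W,W'$. Put $X=Sv(W)^{-1/2}$ and $X'=S'v(W)^{-1/2}$. With $\|\cdot\|_*$ the nuclear norm, the minimum over orthogonal $O$ is

$$\min_O\|X-OX'\|_F^2=\|X\|_F^2+\|X'\|_F^2-2\|XX'^T\|_* .$$

The right side depends only on $X^TX$ and $X'^TX'$. We may therefore evaluate it at $h(W)v(W)^{-1/2}$ and $h(W')v(W)^{-1/2}$. The nuclear norm is at least the trace, so the minimum is at most $\|(h(W)-h(W'))v(W)^{-1/2}\|_F^2$. By (1),

$$\Delta^2(W,W')\le\Big[\sum_{\text{blocks}}\Big(k\,\chi(v(a),v(b))+\frac{(h(a)-h(b))^2}{v(a)}\Big)\Big].\tag{3}$$

It suffices to bound the sum in (3) for each pair $(a,b)$. At most four indices $j$ have $\omega_j(a)\ne0$ or $\omega_j(b)\ne0$. We call these indices active.

For $j\ge1$, let $g$ be $g_j$ from Design I or $h_j$ from Design II. It vanishes on $[0,t_j/2]$, and $t_j/2\ge\tau$. Since $|\omega_j'(a)|=O(1/a)$, we have $|g'(a)|=O(a^{-1/2})$. Thus $g$ is $O(t_j^{-1/2})$-Lipschitz, and $|g(a)-g(b)|=O(|\sqrt a-\sqrt b|)$. This gives

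$$(g(a)-g(b))^2=O\big((a-b)^2\min\{1/t_j,\ 1/b\}\big).\tag{4}$$

Write $\pi_j=u^T\omega_j(W)^2u$, so that $\sum_j\pi_j=1$.

**Design I.** The last block is admissible because $4/t_K^2\le4/\gamma$. The total number of rows is $O(4^K+1/\gamma)=O(1/\gamma)$. Since $\sum_jg_j(a)^2=a$, equation (2) gives

$$\beta'=\sum_{j<K}\lambda_j+\lceil4/\gamma\rceil\beta\gamma\le2\beta+5\beta .$$

For $j<K$ we have $g_j^2\le2t_j\omega_j^2$. So block $j$ contributes variance at most

$$2\cdot4^{-j}(2t_j\pi_j+\beta)^2\le16\gamma^2\pi_j+4^{1-j}\beta^2 .$$

The last block contributes at most $4\beta\gamma+10\beta^2\gamma$. The total is $O(\gamma^2)$.

Now consider (3). The function $g_0^2$ is $O(1)$-Lipschitz, so block $0$ contributes $O((a-b)^2/\beta^2)$. For $1\le j<K$, we have

$$(g_j(a)^2+\lambda_j)(g_j(b)^2+\lambda_j)\ge\tfrac12\lambda_j(g_j(a)+g_j(b))^2 .$$

By (4), an active block of this kind contributes at most

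$$\frac{2\cdot4^j(g_j(a)-g_j(b))^2}{\lambda_j}=O\Big(\frac{4^j(a-b)^2}{t_j\lambda_j}\Big)=O\Big(\frac{t_K(a-b)^2}{\beta\gamma^2}\Big).$$

Inactive blocks contribute nothing. The last block contributes $O((a-b)^2/(t_K\beta\gamma))$. Since $t_K=\Theta(\sqrt\gamma)$, part 1 follows.

**Design II.** For $j\ge1$ we have $k_j\le8/t_j^2=8/(4^j\gamma)$. So there are $O(1/\gamma)$ rows in total. Also, $\sum_{j\ge1}k_jv_j(a)$ is $\frac16$-Lipschitz, at most $\frac16\min\{a,\tau\}$, and constant for $a\ge\tau$. Next,

$$a-\sum_{j\ge1}h_j(a)^2=a\,\omega_0(a)^2+\frac\tau2\big(1-\omega_0(a)^2\big).$$

It follows that $f$ is $O(1)$-Lipschitz, is constant for $a\ge2\tau$, and satisfies

$$\tfrac13\min\{a,\tau\}\le f(a)\le2\tau .$$

So the design is well defined. By (2) and the definition of $f$, it is unbiased.

For the variance, use $h_j^2\le2t_j\omega_j^2$ on $[0,1]$ and $v_j\le\gamma^2/t_j$. The first terms in (2) then sum to $O(\gamma^2)\sum_j\pi_j=O(\gamma^2)$. Every block has $v\le2\gamma\tau$, so the second terms sum to $O(\gamma^{-1}\gamma^2\tau^2)=O(\gamma^2)$.

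The function $\chi(a,b)$ is increasing in the ratio $\max\{a,b\}/\min\{a,b\}$. Truncating both arguments at a common level therefore cannot increase it, and $\chi(v_j(a),v_j(b))\le\chi(a,b)$. Likewise, the properties of $f$ give

$$\chi(f(a),f(b))=O\big(\chi(\min\{a,2\tau\},\min\{b,2\tau\})\big)=O(\chi(a,b)).$$

The first terms in (3) thus sum to $O(\chi(a,b)/\gamma)$. For each active $j\ge1$, (4) gives

$$\frac{(h_j(a)-h_j(b))^2}{v_j(a)}\le16\,(h_j(a)-h_j(b))^2\Big(\frac1{\gamma a}+\frac{t_j}{\gamma^2}\Big)=O\Big(\frac{\chi(a,b)}\gamma+\frac{(a-b)^2}{\gamma^2}\Big).$$

This proves part 2. ∎

### Proof of Lemma 3

If $\nu>0$, the minimizers are positive definite. First-order optimality gives, for all $U\in\mathcal C$,

$$F(W)-F(U)\le\langle\alpha W-\nu W^{-1},\,U-W\rangle,\tag{5}$$

where the inverse is omitted if $\nu=0$. The right side is at most $\alpha+\nu d$, because $\langle W^{-1},U\rangle\ge0$.

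Now apply (5) with $U=W'$, and add the corresponding inequality for $F'$. The result is

$$\alpha\|W-W'\|_F^2+\nu\langle W'^{-1}-W^{-1},W-W'\rangle\le\eta\|W-W'\|_F .$$

The inner product equals $[(1/b-1/a)(a-b)]=[\chi(a,b)]\ge0$. The two remaining bounds follow. ∎

### Proof of Theorem 2

The case $d\le\sqrt m$ follows from the quoted result with $p=d(d+1)/2$. Disjoint pairs are i.i.d., and changing one record changes at most one pair.

If $\alpha>1/16$, the output $0$ has error $O(1)=O(\alpha)$. Otherwise $m\ge1$, and in all three rows $\alpha\ge m^{-1/2}\ge n^{-1/2}$.

**Privacy.** Changing one record affects a fraction $2/n$ of the pairs. So Lemma 3 applies with $\eta=O(1/n)$. It gives $\|V-V'\|_F^2=O(1/(\alpha n)^2)$, and in the first row also $[\chi(a,b)]=O(d/(\alpha n)^2)$. In that row $\alpha d\ge1$. By Lemma 2, the values of $\Delta^2(V,V')$ in the three rows are respectively

$$O\Big(\frac d{\alpha^3n^2}\Big),\qquad O\Big(\frac1{\alpha^{9/2}n^2}\Big),\qquad O\Big(\frac1{\alpha^4n^2}\Big).$$

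For large $C_0$, each is at most $(m/(6n))^2=(\epsilon/(6\log(1/\delta)))^2$. Lemma 1 and post-processing give privacy.

**Error.** We use the usual stability argument (Bousquet and Elisseeff 2002; Agarwal and Niyogi 2009). Replacing $z_i,z_j$ by fresh records moves $V$ by $O(1/(\alpha n))$. It also preserves the law of $V$ and makes it independent of $(z_i,z_j)$. Together with Lemma 3, this gives

$$\mathbb EL_{\mathcal P}(V)\le\mathbb EL(V;D)+O\Big(\frac1{\alpha n}\Big)\le\min_{\mathcal C}L_{\mathcal P}+O(\alpha).$$

Now fix $V$ and a test pair. By Lemma 2, $M_{\hat W}-M_V$ has mean $O(\alpha)$ and variance $O(\gamma^2)$. For a Lipschitz loss, the expected increase in loss is $O(\alpha+\gamma)$. For a smooth loss, Taylor's theorem bounds it by $O(\alpha+\gamma^2)$. With the chosen $\gamma$, this is $O(\alpha)$ in each row. ∎

### Proof of Theorem 1

If $\alpha>1/16$, the regret is $O(n)=O(n\alpha)$. Otherwise $\alpha^2n\ge1$, so $B\le2\alpha^2n$, and there are $O(\alpha^{-2})$ releases.

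Changing $z_i$ affects $\hat L_i$, and one term of weight $1/(t-1)$ in each later $\hat L_t$. By Lemma 3, each $V_t$ moves by $O(\log n/(\alpha n))$. The matrices $V_t$ are deterministic functions of the records, and the releases are independent. By Lemma 2, the value of $\Delta^2$ for all releases together is

$$O\Big(\alpha^{-2}\cdot\alpha^{-5/2}\cdot\frac{\log^2n}{\alpha^2n^2}\Big).$$

For large $C_0$ this is at most $(m/(6n))^2$, and Lemma 1 gives privacy.

Define $V_n$ in the same way as the other $V_t$. The be-the-leader inequality (Kalai and Vempala 2005) gives

$$\sum_{t=2}^n\hat L_t(V_t)\le\min_{W\in\mathcal C}\sum_{t=2}^n\hat L_t(W)+\frac{n\alpha}2 .$$

By Lemma 3, $\|V_t-V_{t-1}\|_F=O(1/(\alpha n))$. The matrix $W_{t-1}$ is a release of some $V_s$ with $1\le t-s\le B$. Hence

$$\mathbb E\hat L_t(W_{t-1})\le\hat L_t(V_t)+O\Big(\frac B{\alpha n}+\alpha\Big)=\hat L_t(V_t)+O(\alpha).$$

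The expected regret is therefore $O(n\alpha)$. ∎

### A Fingerprinting Lemma

Let $\Theta$ be uniform on $[-1,1]^{r\times N}$, with rows $\theta_i$. An *informative draw* $(i,X)$ consists of a uniform index $i\in\{1,\dots,r\}$ and a vector $X\in\{-1,1\}^N$ with independent coordinates and mean $\theta_i$.

Given $\Theta$, let the $n$ records be i.i.d. as follows. With a fixed probability $\rho$, a record is a fixed randomized function of an informative draw. Otherwise it comes from a law that does not depend on $\Theta$.

**Lemma 4.** *Let $\hat W$ be the output of an $(\epsilon,\delta)$-DP algorithm on these records. Let $F=F(\hat W,\Theta)\in\mathbb R^{r\times N}$ have rows with $\|F_i\|_2\le\kappa$. Suppose that each function $F_{ij}$ does not depend on the argument $\Theta_{ij}$. Then*

$$\mathbb E\langle F,\Theta\rangle\le n\rho\Big(\frac\epsilon r\sum_i\mathbb E\|F_i\|_2+2\delta\kappa\sqrt N\Big).$$

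*Proof.* Condition on which records are informative, on their indices $i_t$, and on all entries of $\Theta$ except $\theta=\Theta_{ij}$. Then $g(\theta)=\mathbb E[F_{ij}\mid\theta]$ is a polynomial. Differentiating the likelihood gives

$$(1-\theta^2)g'(\theta)=\mathbb E\Big[F_{ij}\sum_{t:\,i_t=i}(X_{tj}-\theta)\ \Big|\ \theta\Big].$$

Integration by parts gives $\mathbb E(1-\theta^2)g'(\theta)=2\,\mathbb E\,\theta g(\theta)$. Summing over $i$ and $j$,

$$2\,\mathbb E\langle F,\Theta\rangle=\sum_{t=1}^n\mathbb E\big[\mathbf 1\{t\text{ informative}\}\,\zeta_t\big],\qquad \zeta_t=\langle F_{i_t},X_t-\theta_{i_t}\rangle .$$

Condition on record $t$ being informative. Define $\zeta_t'$ in the same way as $\zeta_t$, but run the algorithm with record $t$ replaced by a fresh record. Both variables are bounded by $2\kappa\sqrt N$ in absolute value. Apply DP to their positive and negative parts, for each fixed $\Theta$ and each fixed value of all the draws. This yields

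$$\mathbb E\zeta_t\le\mathbb E\zeta_t'+(e^\epsilon-1)\,\mathbb E|\zeta_t'|+4\delta\kappa\sqrt N .$$

Given $\Theta$, the new output is independent of $(i_t,X_t)$ and has the original law of $\hat W$. So $\mathbb E\zeta_t'=0$. The coordinates of $X_t$ are independent with variance at most one, so $\mathbb E|\zeta_t'|\le\frac1r\sum_i\mathbb E\|F_i\|_2$. Finally, $e^\epsilon-1\le2\epsilon$. ∎

### Proof of Theorem 3

**Step 1: The risk.** Let $\Pr[y=1]=1/3$. Let $x_+$ and $x_-$ be independent features from the two classes, each with a law symmetric about the origin. For $W\succeq0$, write $Q(x)=x^TWx$ and $\mathcal E(W)=\frac94L_{\mathcal P}(W)-1$. A similar pair costs $M_W$, and a dissimilar pair costs $(2-M_W)_+$. Hence

$$\mathcal E(W)=\tfrac12\mathbb EQ(x_+)+2\,\mathbb EQ(x_-)+\mathbb E\big(2-Q(x_+-x_-)\big)_+-1.\tag{6}$$

By Jensen's inequality over the sign of $x_-$, the third term is at least

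$$\mathbb E(2-Q(x_+)-Q(x_-))_+\ge\mathbb E(2-Q(x_+))_+-\mathbb EQ(x_-).$$

Since $t/2+(2-t)_+=1+|t-2|/2$, we get

$$\mathcal E(W)\ge\tfrac12\mathbb E|Q(x_+)-2|+\mathbb EQ(x_-),\tag{7}$$

with equality if $x_-=0$.

**Step 2: The distribution.** Let $r,N$ be positive integers with $80r\le N\le r^{3/2}$ and $1+r+N\le d$. We work in $\mathbb R\oplus\mathbb R^r\oplus\mathbb R^N$ and ignore any other coordinates. Put

$$s=\frac1{25\sqrt r},\qquad p=\frac1{200}\min\Big\{\frac1{\sqrt r},\frac{r\sqrt N}{n\epsilon}\Big\},\qquad q=\frac{pN}{80r}.$$

Then $p\le q\le1/2$. Draw $\Theta$ as in Lemma 4. All signs below are independent and uniform.

- The feature $x_+$ is $(\pm2,0,0)$ or $(\pm\sqrt{4-2s},u,0)$, each with probability $1/2$. Here $u$ is uniform on the unit sphere of $\mathbb R^r$.
- With probability $p$, the feature $x_-$ is $\pm(0,e_i,-X/\sqrt N)$ for an informative draw $(i,X)$. With probability $q$, it is $(0,0,\xi/\sqrt N)$ for $\xi$ uniform on $\{-1,1\}^N$. Otherwise it is $0$.

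**Step 3: A good comparator.** Let $\mathcal G$ be the event that the off-diagonal part of $\Theta\Theta^T/N$ has Frobenius norm at most $\sqrt r$. The expected square of this norm is at most $r^2/(9N)$, so $\Pr[\mathcal G^c]\le r/(9N)$. With $e_0=(1,0,0)$, define

$$U=\big(0,\ I_r,\ 3\cdot\mathbf 1_{\mathcal G}\,\Theta/\sqrt N\big),\qquad W^*=\tfrac12e_0e_0^T+sU^TU .$$

We have $\|U^TU\|_F=\|UU^T\|_F\le19\sqrt r$. So $\|W^*\|_F^2\le1/4+(19/25)^2<1$, and $W^*\in\mathcal C$.

Under $W^*$ we always have $Q(x_+)=2$. The third term of (6) is then at most

$$\mathbb E(2x_+^TW^*x_-)_+=s\,\mathbb E|\langle Ux_+,Ux_-\rangle|\le s\,\mathbb E\|Ux_-\|_2/\sqrt r .$$

Now average over $\Theta$ as well. Each coordinate of $e_i-3\Theta X/N$ and of $3\Theta\xi/N$ has mean zero and variance at most $3/N$. So for both nonzero types of $x_-$, the mean of $\|Ux_-\|_2^2$ is at most $3r/N+\Pr[\mathcal G^c]\le4r/N$. By (6),

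$$\mathbb E\,\mathcal E(W^*)\le s(p+q)\Big(\frac{8r}N+\frac2{\sqrt N}\Big).\tag{8}$$

Since $p\le q$ and $N\le r^2$, this is at most $20sqr/N=ps/4$.

**Step 4: A good metric correlates with $\Theta$.** Take any $W\succeq0$ and write $W=S^TS$. Split the columns as $S=(S_0,S_1,S_2)$ according to the three summands. Let $w=\|S_0\|_2^2$ and $A=S_1^TS_1$. By Jensen's inequality over the sign in $x_+$,

$$\mathbb E|Q(x_+)-2|\ge\tfrac12|4w-2|+\tfrac12\mathbb E\big|(4-2s)(w-\tfrac12)+u^T(A-sI)u\big|\ge\tfrac12\mathbb E|u^T(A-sI)u| .$$

For a symmetric matrix $B$ and independent standard Gaussian vectors $g,g'\in\mathbb R^r$,

$$r\,\mathbb E|u^TBu|=\mathbb E|g^TBg|\ge\tfrac12\mathbb E|(g+g')^TB(g-g')|=\mathbb E|g^TBg'|\ge\tfrac2\pi\|B\|_F .$$

The last step uses $\mathbb E\|Bg'\|_2\ge\sqrt{2/\pi}\,\|B\|_F$, which is Jensen's inequality in an eigenbasis of $B$. Therefore

$$\tfrac12\mathbb E|Q(x_+)-2|\ge\frac{\|A-sI\|_F}{8r}.\tag{9}$$

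Let $\Pi$ project onto the eigenvectors of $A$ with eigenvalue at most $2s$, and let $F^0=\Pi S_1^TS_2$. Every $a\ge0$ satisfies $a\mathbf 1\{a\le2s\}\ge s-|a-s|$. Hence $\operatorname{tr}(\Pi A)\ge sr-\sqrt r\|A-sI\|_F$.

By Jensen's inequality over $X$, the informative records contribute to $\mathbb EQ(x_-)$ at least

$$\frac pr\Big\|S_1-\frac{S_2\Theta^T}{\sqrt N}\Big\|_F^2\ge\frac pr\Big\|\Big(S_1-\frac{S_2\Theta^T}{\sqrt N}\Big)\Pi\Big\|_F^2\ge ps-\frac p{\sqrt r}\|A-sI\|_F-\frac{2p\langle F^0,\Theta\rangle}{r\sqrt N}.$$

Since $p/\sqrt r\le1/(8r)$, the middle term on the right is covered by (9).

The isotropic records contribute $q\|S_2\|_F^2/N$ to $\mathbb EQ(x_-)$. If this exceeds $ps$, set $F=0$. Otherwise set $F=F^0$. In both cases, (7) gives

$$\mathcal E(W)\ge ps-\frac{2p\langle F,\Theta\rangle}{r\sqrt N}.\tag{10}$$

The matrix $F$ is a function of $W$ alone. The operator norm of $S_1\Pi$ is at most $\sqrt{2s}$, so

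$$\|F\|_F^2\le2s\cdot\frac{psN}q=160\,rs^2<1 .$$

**Step 5: Privacy prevents this correlation.** Apply Lemma 4 to $F=F(\hat W)$, with $\rho\le p$, $\kappa=1$ and $\frac1r\sum_i\|F_i\|_2\le1/\sqrt r$. Since $n\delta\le1$ and $r\ge2$,

$$\frac{2\,\mathbb E\langle F,\Theta\rangle}{r\sqrt N}\le\frac{2n\epsilon p}{r^{3/2}\sqrt N}+\frac{4n\delta p}r\le\frac s4+\frac s{2r}\le\frac s2 .$$

By (10), $\mathbb E\,\mathcal E(\hat W)\ge ps/2$. Comparing with Step 3, some value of $\Theta$ has

$$\mathrm{Err}_{\mathcal P}\ge\frac49\cdot\frac{ps}4=\frac{ps}9 .$$

**Step 6: Choice of parameters.** Take

$$N=\big\lfloor\min\{d/2,\ (n\epsilon)^{2/3}\}\big\rfloor,\qquad r=\big\lfloor\min\{N/80,\ 2(n\epsilon/\sqrt N)^{2/3}\}\big\rfloor .$$

For large $C$, the conditions of Step 2 hold. Indeed, $N$ is large, so $\lfloor N/80\rfloor^{3/2}\ge N$, and we also have $n\epsilon/\sqrt N\ge N$.

Moreover $r^{3/2}\sqrt N\le3n\epsilon$, so $p\ge r\sqrt N/(600n\epsilon)$. It follows that

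$$ps=\Omega\Big(\frac{\sqrt{rN}}{n\epsilon}\Big)=\Omega\Big(\min\Big\{\frac N{n\epsilon},\Big(\frac{\sqrt N}{n\epsilon}\Big)^{2/3}\Big\}\Big)=\Omega(\Phi(n\epsilon,d)).$$

**Step 7: The term $n^{-1/2}$.** Let $x_-=0$. Let $x_+$ be $\pm2e_0$ with probability $2/3+\eta$, and $\pm\sqrt8\,e_0$ otherwise. By the equality case of (7), $\mathcal E$ is a convex function of $w=e_0^TWe_0$, with slope $-6\eta$ on $[1/4,1/2]$.

Consider the two values $\eta=\pm c'/\sqrt n$. Every $w$ has excess $\mathcal E$ at least $3|\eta|/4$ for one of them, determined by the side of $3/8$ on which it lies. The two sample laws have KL divergence $O(n\eta^2)$, so their total variation distance is at most $1/2$ for small $c'$. One of the two distributions therefore gives error $\Omega(n^{-1/2})$. Taking the harder of this instance and that of Step 6 proves the first claim.

**Step 8: Outputs in $\mathcal C$.** Use the distribution of Step 2 with $r=3$, $N=d-4\ge240$ and $q=0$. The right side of (8) is again at most $ps/4$. In Step 4, always take $F=F^0$. Then $\|F\|_F\le\|W\|_F\le1$, and Step 5 is unchanged. The error is at least $ps/9=\Omega(\min\{1,\sqrt d/(n\epsilon)\})$. ∎

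### Proof of Theorem 4

Let $r=\lceil n\epsilon\rceil$ and $N=12r$. We work in $\mathbb R^N$ and draw $\Theta$ as in Lemma 4.

With probability $1/5$, a record has $y=1$ and $x=\pm X/\sqrt N$ for an informative draw $(i,X)$. Otherwise it has $y=-1$ and $x=\sigma\xi/\sqrt N$. Here $\xi$ is uniform on $\{-1,1\}^N$, and

$$\sigma^2=\frac{2(4e-1)}{16-4e}\in(3,4).$$

Let $\Sigma_+$ and $\Sigma_-=\sigma^2I/N$ be the class covariances. At $M_W=0$, the loss has slope $1/(1+e)$ on similar pairs and $-e/(1+e)$ on dissimilar pairs. So, for an absolute constant $c_0>0$,

$$\nabla L_{\mathcal P}(0)=\frac2{25(1+e)}\big((1-4e)\Sigma_++(16-4e)\Sigma_-\big)=c_0\Big(\frac{2I}N-\Sigma_+\Big).$$

The value $L_{\mathcal P}(0)$ does not depend on $\Theta$.

**A comparator improves on zero.** Let $W^*=\Pi/\sqrt r\in\mathcal C$, where $\Pi$ projects onto the row space of $\Theta$. By Jensen's inequality, $\langle\Pi,\Sigma_+\rangle\ge\frac1{rN}\sum_i\|\theta_i\|_2^2$, and the right side has mean $1/3$. Also $\operatorname{tr}\Pi\le r$, $M_{W^*}\le16/\sqrt r$ and $\phi''\le1/4$. Taylor's theorem gives

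$$\mathbb EL_{\mathcal P}(W^*)\le L_{\mathcal P}(0)-\frac{c_0}{6\sqrt r}+\frac{32}r.\tag{11}$$

**A private metric barely improves on zero.** Suppose $\operatorname{tr}W>N$. Since $\phi(t)\ge-t$, the pairs of two negative records alone cost at least $\frac{16}{25}(2\sigma^2-1)>3>L_{\mathcal P}(0)$. So $V=\hat W\,\mathbf 1\{\operatorname{tr}\hat W\le N\}$ has risk no larger than that of $\hat W$.

Let $V^\circ$ be the off-diagonal part of $V$, and put

$$T=\operatorname{tr}V,\qquad Y=\frac1r\sum_i\theta_i^TV^\circ\theta_i .$$

Then $\langle V,\Sigma_+\rangle=(T+Y)/N$. By convexity,

$$L_{\mathcal P}(\hat W)\ge L_{\mathcal P}(0)+c_0(T-Y)/N.\tag{12}$$

Take $F_i=V^\circ\theta_i$. Then $F_{ij}$ does not involve the argument $\Theta_{ij}$. We also have $\|F_i\|_2\le N^{3/2}$ and $\langle F,\Theta\rangle=rY$. Because $V\succeq0$, we have $\|V\theta_i\|_2^2\le T\,\theta_i^TV\theta_i$ and $\|(V-V^\circ)\theta_i\|_2\le T$. The average of $\theta_i^TV\theta_i$ is at most $T+Y$, so

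$$\frac1r\sum_i\|F_i\|_2\le T+\sqrt{T(T+Y)}\le2T+\frac Y2 .$$

Lemma 4, with $\rho=1/5$ and $n\epsilon\le r$, now gives

$$\mathbb EY\le\frac25\mathbb ET+\frac1{10}\mathbb EY+\frac{2n\delta N^2}{5r}.$$

Hence $\mathbb EY\le\mathbb ET+6n\delta N$. By (12), $\mathbb EL_{\mathcal P}(\hat W)\ge L_{\mathcal P}(0)-6c_0/n$. Combining this with (11), some value of $\Theta$ has

$$\mathrm{Err}_{\mathcal P}\ge\frac{c_0}{6\sqrt r}-\frac{32}r-\frac{6c_0}n .$$

Since $n\ge r$, this is $\Omega((n\epsilon)^{-1/2})$ when $n\epsilon$ is large. ∎

### Proof of Corollary 1

Split the stream into consecutive epochs of lengths $4,8,16,\dots$. Play $0$ in the first epoch. In each later epoch, play the output of Algorithm 2, or of its smooth variant, on the records of the preceding epoch. Each record enters at most one call, so the sequence of outputs is $(\epsilon,\delta)$-DP. Summing the bounds of Theorem 2 over the epochs gives the upper bounds.

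Conversely, the average of the outputs of a private online learner is PSD and private. By convexity, its error is at most the expected generalized regret divided by $n-1$. Theorems 3 and 4, with $d$ large, give the lower bounds. ∎
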